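# The cost of permutation invariance for matrix geometric means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the matrix means built from weighted geometric means of two matrices by composition and by iterations whose entries converge to a common limit, one construction serving for all matrix sizes. The known permutation-invariant means of $n$ matrices of this kind have a factor $n!$ in their cost. It arises as the product of the numbers of matrices carried by nested iterations. We show that the least possible value of this product is $4^{n+o(n)}$. The upper bound comes from a new geometric mean, defined recursively through means of about $n/2$ matrices. The lower bound assumes nothing about how the invariance is proved. We also find exactly how many matrices a single iteration must carry to have a permutation-invariant limit. When its starting values and steps are finite compositions of two-variable means, this number is the odd part of $n!$.

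## 1. Introduction

**Literature review.** Ando, Li and Mathias [1] listed ten properties that a geometric mean of $n$ positive definite matrices should have, among them monotonicity and permutation invariance. They obtained such a mean as the limit of an iteration on $n$ matrices, each step of which calls for $n$ means of $n-1$ matrices. Bini, Meini and Poloni [4] and Nakamura [12] found a variant that converges faster. These procedures have been extended to metric spaces and to other operator means [9, 10, 14], with the same recursion from $n-1$ to $n$, and hence with a factor $n!$ in the cost. The cheaper constructions of [7, 13, 16] give up permutation invariance, and that of [2] gives up monotonicity.

Poloni [15] examined through group theory what can be assembled by compositions and limit processes. He found a mean of four matrices that needs a single iteration, and he observed that a recursion through means of $n/2$ matrices would remove the factorial. For large $n$, however, his conclusion was that it cannot be removed. His analysis has two restrictions: an iteration carries exactly $n$ matrices, and the only symmetries considered are those proved by permuting the pieces of the construction.

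The Riemannian centroid is a geometric mean of a different kind [11], and it can be computed by gradient-type methods [3]. It is also a limit of two-variable means [8], but of a process that changes its weights and returns to the original data at every step.

**Notations.** Let $\mathbb P_m$ be the set of $m\times m$ Hermitian positive definite matrices, with the complete metric $d(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_2$ of Thompson. We write $A\#_tB=A(A^{-1}B)^t$ for $0\le t\le1$, and $\#=\#_{1/2}$. A tuple $\underline A$ is *scalar* if its entries coincide. A *geometric mean* is a map with the ten properties of [1]. The symmetric and alternating groups are $\mathfrak S_n$ and $\mathfrak A_n$, and $\mathfrak A(\Delta)$ is the alternating group on a set $\Delta$.

Throughout, maps are defined for all sizes $m$, and equality or invariance of maps is required for all $m$.

**The price of symmetry.** We drop both restrictions of [15] and ask how large the product of the sizes of nested iterations has to be. We call this product the *branching number*. It is $n!/2$ for the means of [1, 4] and $n!/8$ for the one of [15].

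We construct a geometric mean with branching number at most $4^{n-1}$ and fewer than $\log_2n$ nested iterations (Theorem 5.1). We then prove that every construction of a geometric mean, in the sense of Section 2, has branching number at least $4^nn^{-O(\log n)}$ (Theorem 5.3).

The difficulty in the lower bound is that a limit might be more symmetric than the iteration producing it. Theorem 4.1 controls this for arbitrarily nested limits. It also gives the exact size of the smallest iteration with a symmetric limit (Theorem 4.2), and it answers the closing question of [15] on isotropy groups (Corollary 4.4).

## 2. Constructible means and notation

**Constructions.** We define *constructible* maps, and the branching number $\beta$ of a construction, by three rules.

1. The coordinate projections and the maps $\#_t$, for real $t\in[0,1]$, are constructible, with $\beta=1$.
2. A composition $\Phi\circ(R_1,\dots,R_r)$ of constructible maps is constructible. Its $\beta$ is the largest among those of $\Phi,R_1,\dots,R_r$.
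3. Let $S=(S_1,\dots,S_N)$ consist of constructible maps of $N$ arguments. Suppose that the iterates $S^s(\underline A)$ converge to a scalar tuple for every $\underline A$. Then the common limit $S^\infty$ is constructible, with $\beta=N\max_i\beta(S_i)$.

From now on, *mean* stands for constructible map. Means are quasi-means in the sense of [15], so a permutation-invariant mean is a geometric mean [15, §§2, 4].

The following properties hold for $\#_t$ and pass to compositions and limits. Hence every mean $Q$ has them.

* **M1.** $Q$ is monotone, $Q(A,\dots,A)=A$, and $Q(T^*\underline AT)=T^*Q(\underline A)T$ for invertible $T$.
* **M2.** There is a probability vector $w=w(Q)$ of *weights* such that $Q((\lambda_iA_i)_i)=\prod_i\lambda_i^{w_i}\,Q(\underline A)$ for $\lambda_i>0$. Moreover, $\det Q(\underline A)=\prod_i(\det A_i)^{w_i}$ and $Q(\underline A)\le\sum_iw_iA_i$.
* **M3.** $Q((A_i\oplus B_i)_i)=Q(\underline A)\oplus Q(\underline B)$, and likewise for Kronecker products.

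From M1 and M2 we get
$$d\big(Q(\underline A),Q(\underline B)\big)\le\sum_iw_i\,d(A_i,B_i).\tag{2.1}$$
Thus $Q$ depends exactly on the variables of positive weight, which form its *support* $\operatorname{supp}Q$. Weights compose linearly: $w(\Phi(R_1,\dots,R_r))=\sum_jw_j(\Phi)\,w(R_j)$.

**Hulls and runs.** For a set $V$ of variables, possibly infinite, let $\mathcal C(V)$ be the set of means in finitely many of them. Put $\mathcal C_n=\mathcal C(\{x_1,\dots,x_n\})$. For $C\subseteq\mathcal C(V)$ define
$$\operatorname{hull}C=\{\Phi(R_1,\dots,R_r):\Phi\text{ a mean},\ R_j\in C\},$$
$$\operatorname{ext}C=\{R\in C:R\notin\operatorname{hull}(C\setminus\{R\})\}.$$
The only means of two arguments are the $\#_t$, since this family is closed under compositions and limits. So $\operatorname{hull}\{P,Q\}$ is the *segment* $[P,Q]=\{P\#_tQ:0\le t\le1\}$.

A *run* is a sequence $\mathcal R_s=S^s(\mathcal R_0)$ of tuples of elements of $\mathcal C(V)$, with $S$ as in rule 3. Its *limit* is $G=S^\infty(\mathcal R_s)$, which does not depend on $s$. The weights of the entries tend to $w(G)$. The sets $\operatorname{hull}\mathcal R_s$ decrease, and by (2.1)
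$$\bigcap_s\operatorname{hull}\mathcal R_s=\{G\}.\tag{2.2}$$

**Rank.** Suppose a subset of $\mathcal C(V)$ is closed under the $\#_t$ and contains the limit of every run whose entries all belong to it. Then it is closed under all means, by induction on their construction. We call this the *induction principle*.

In particular, $\mathcal C(V)$ is generated from $V$ by these two operations in transfinitely many stages. The *rank* of a mean is the first stage at which it appears. A mean that is not a variable is either $P\#_tQ$, with $0<t<1$ and $P,Q$ of lower rank, or the limit of a run whose entries have lower rank.

## 3. Intersections of hulls

In a vector space, two polytopes can cross at a point that is a vertex of neither. We show that nothing similar happens in $\mathcal C(V)$. The idea is to send one variable to infinity on a subspace. The means that do not involve this variable are then seen only through their leading blocks, and these blocks behave like independent variables.

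**Leading blocks.** Let $[X]_m$ denote the leading $m\times m$ block of $X$. The first step of the next proof is a form of Dedekind's independence of characters.

**Lemma 3.1.** *Let $R_1,\dots,R_r\in\mathcal C(V)$ be distinct. Suppose two means $\Phi,\Psi$ of $r+1$ arguments agree at $([R_1(\underline A)]_m,\dots,[R_r(\underline A)]_m,B)$ for all $m$, all $B\in\mathbb P_m$ and all $\underline A$ of size at least $m$. Then $\Phi=\Psi$.*

*Proof.* By M1 we may replace the leading blocks with $W^*R_j(\underline A)W$, for any $W$ of full column rank $m$.

Let $K\subset\mathbb R^r$ consist of the vectors $(v^*R_j(\underline A)v)_j$, with $v\ne0$ and $\underline A$ of any size. It is closed under positive multiples and, by M3, under sums and entrywise products. It contains $(1,\dots,1)$, and it separates the coordinates because the $R_j$ are distinct. Its span is thus a unital subalgebra of $\mathbb R^r$ that separates the coordinates, that is, all of $\mathbb R^r$. So the convex cone $K$ has an interior point $\xi$.

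For $m=1$, the maps $\Phi$ and $\Psi$ are monomials that agree on an open set, so they have the same weights. Their equality therefore persists when the arguments are multiplied by positive scalars.

Fix $\theta>1$ so that $K$ contains each vector $\xi^{(k)}$ obtained by multiplying the $k$th entry of $\xi$ by $\theta$. For an integer $p\geq 1$, choose $\underline A^{(k)}$ and $v_k$ giving the entrywise power $(\xi^{(k)}/\theta)^p$. Given $B_1,\dots,B_r\in\mathbb P_m$, let $\underline A=\bigoplus_k\underline A^{(k)}\otimes B_k$, and let $W$ be the column of blocks $v_k\otimes I_m$. By M3,
$$\xi_j^{-p}\,W^*R_j(\underline A)W=B_j+\theta^{-p}\sum_{k\ne j}B_k .$$
Letting $p\to\infty$, we find that $\Phi$ and $\Psi$ agree at $(B_1,\dots,B_r,B)$. ∎

**Liftings.** Fix a variable $b\in V$, the *pivot*, and let $\mathcal B=\mathcal C(V\setminus\{b\})$. Let $V'$ consist of $b$ and of one new variable $x_R$ for each $R\in\mathcal B$. Let $\rho:\mathcal C(V')\to\mathcal C(V)$ substitute $R$ for $x_R$.

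**Lemma 3.2.** *There is a map $L:\mathcal C(V)\to\mathcal C(V')$ with $\rho L=\mathrm{id}$, $Lb=b$ and $LR=x_R$ for $R\in\mathcal B$, such that:*

*(i) $L(P\#_tQ)=LP\#_tLQ$, unless both $P$ and $Q$ are in $\mathcal B$;*

*(ii) $L(\Phi(Q_1,\dots,Q_r))=\Phi(LQ_1,\dots,LQ_r)$ for every mean $\Phi$, if no $Q_j$ is in $\mathcal B$;*

*(iii) $L(\operatorname{hull}C)\subseteq\operatorname{hull}\big(LC\cup\{x\in V':\rho x\in\operatorname{hull}C\}\big)$ for every $C$.*

*Proof.* For $m\le M$ and $X\in\mathbb P_M$, let $\pi(X)$ be the direct sum of $[X]_m$ and its Schur complement. Give the variables other than $b$ values $\underline A$ of size $M$. Give $b$ the value $B_\tau=B\oplus\tau I_{M-m}$, with $B\in\mathbb P_m$. We write $\sim$ between two matrices whose distance tends to $0$ as $\tau\to\infty$.

Call $\tilde Q\in\mathcal C(V')$ a *lift* of $Q\notin\mathcal B$ if, for all $m,M,\underline A,B$,
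$$Q(\underline A,B_\tau)\sim\tilde Q\big((\pi(R(\underline A)))_{R\in\mathcal B},\,B_\tau\big).\tag{3.1}$$
The case $m=M$ gives $\rho\tilde Q=Q$, so $\alpha=w_b(\tilde Q)=w_b(Q)$ is positive. By M2 and M3, the right side of (3.1) has the form
$$Y_\tau=Y\oplus\tau^\alpha Y',\qquad\alpha>0,\tag{3.2}$$
with $Y,Y'$ independent of $\tau$ and $Y=\tilde Q(([R(\underline A)]_m)_R,B)$. Two lifts of $Q$ must give the same $Y$, so they coincide by Lemma 3.1. Put $LQ=\tilde Q$ when the lift exists, and $LR=x_R$ on $\mathcal B$.

Clearly $Lb=b$. If the $Q_j\notin\mathcal B$ have lifts, then $\Phi(LQ_1,\dots,LQ_r)$ is a lift of $\Phi(Q_1,\dots,Q_r)$ by (2.1).

Now let $P\in\mathcal B$, let $Q\notin\mathcal B$ have a lift, and let $t>0$. Write
$$X=P(\underline A)=T^*\pi(X)T,\qquad T=\begin{bmatrix}I&Z\\0&I\end{bmatrix}.$$
Every family of the form (3.2) satisfies $Y_\tau^{1/2}TY_\tau^{-1/2}\to I$, and so $T^*Y_\tau T\sim Y_\tau$. Take for $Y_\tau$ the right side of (3.1). Then $\pi(X)\#_tY_\tau$ also has the form (3.2), and
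$$X\#_tQ(\underline A,B_\tau)\sim X\#_t(T^*Y_\tau T)=T^*(\pi(X)\#_tY_\tau)T\sim\pi(X)\#_tY_\tau .$$
So $x_P\#_tLQ$ is a lift of $P\#_tQ=Q\#_{1-t}P$. This proves (i) and (ii) whenever their right sides are defined.

Finally, suppose $L$ is defined on $C$. Consider the set of $Q\in\operatorname{hull}C$ for which $LQ$ is defined and lies in the right side of (iii). It contains $C$ and $\mathcal B\cap\operatorname{hull}C$, and it is closed under $\#_t$ by (i). It is also closed under limits of runs. Indeed, if the limit is not in $\mathcal B$, then for large $s$ no entry of $\mathcal R_s$ is in $\mathcal B$, and (ii) applies to $S^\infty(\mathcal R_s)$. By the induction principle the set is all of $\operatorname{hull}C$. The case $C=V$ shows that $L$ is defined everywhere, and (iii) follows. ∎

A *lifting* is a finite, possibly empty, composition of such maps. We denote it again by $L$, and the composite substitution by $\rho$. Every lifting sends variables to variables and, by induction, satisfies (iii).

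A lifting is *admissible* for $G$ if each pivot belongs to the support of the current image of $G$. In that case, $LG$ is a variable only if $G$ is one. Applying (i) and (ii) at each step also gives:

(iv) If $G=P\#_tQ$ with $0<t<1$, then for all $0<u<1$ the lifting is admissible for $P\#_uQ$, and $L(P\#_uQ)=LP\#_uLQ$.

(v) If $G$ is the limit of a run $(\mathcal R_s)$, then from some $s$ onwards $(L\mathcal R_s)$ is a run with limit $LG$.

Put $D_L(G)=\rho(\operatorname{supp}LG)$. Any $P$ with $\operatorname{supp}LP\subseteq\operatorname{supp}LG$ belongs to $\operatorname{hull}D_L(G)$, and in particular $G$ does.

**Lemma 3.3.** *If $G$ is not a variable, then at least one of the following holds.*

*(a) Some lifting admissible for $G$ has $|\operatorname{supp}LG|=2$.*

*(b) For every finite $C$ not containing $G$, some lifting admissible for $G$ has $C\cap\operatorname{hull}D_L(G)=\emptyset$.*

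*Proof.* Assume (a) fails, so that $|\operatorname{supp}LG|\ge3$ for all admissible $L$. We claim that, if $U$ has lower rank than $G$, any admissible lifting extends to an admissible one that sends $U$ to a variable. We use induction on the rank of $U$, the case of a variable being trivial. Since variables stay variables, the inductive hypothesis applies to finitely many means at once. It suffices to reach an $L$ with $\operatorname{supp}LG\not\subseteq\operatorname{supp}LU$, for then we can take one more pivot in the difference.

If $U=P\#_tQ$ with $P,Q$ of lower rank, extend $L$ so that $LP$ and $LQ$ are variables. By (i), $LU$ is either a variable or $LP\#_tLQ$. Its support has at most two elements, as required.

Otherwise $U$ is the limit of a run with entries of lower rank. Since $U\ne G$, (2.2) gives an $s$ with $G\notin\operatorname{hull}\mathcal R_s$. Extend $L$ so that all entries of $L\mathcal R_s$ are variables. By (iii), $D_L(U)\subseteq\operatorname{hull}\mathcal R_s$. So $G\notin\operatorname{hull}D_L(U)$, whence $\operatorname{supp}LG\not\subseteq\operatorname{supp}LU$. The claim is proved.

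If $G=P\#_tQ$ with $P,Q$ of lower rank, the claim gives an admissible $L$ with $|\operatorname{supp}LG|\le2$, a contradiction. So $G$ is the limit of a run with entries of lower rank. Choose $s$ with $C\cap\operatorname{hull}\mathcal R_s=\emptyset$, and turn the entries of $\mathcal R_s$ into variables. Then $D_L(G)\subseteq\operatorname{hull}\mathcal R_s$ by (iii), which gives (b). ∎

Say that $C$ *approaches* $U$ if some run with limit $U$ has an entry in $\operatorname{hull}C$ for infinitely many $s$. A constant run shows that this holds whenever $U\in\operatorname{hull}C$.

**Lemma 3.4.** *Let a finite set $C$ approach $U$, and let $L$ be admissible for $U$. Then $w(LU)$ is a convex combination of vectors $w(Y)$ with $\operatorname{supp}Y\subseteq\operatorname{supp}LU$, where each $Y$ either lies in $LC$ or is a variable with $\rho Y\in\operatorname{hull}C$. If also $C\cap\operatorname{hull}D_L(U)=\emptyset$, then $D_L(U)\subseteq\operatorname{hull}C$.*

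*Proof.* By (iii) and (v), $w(LU)$ is a limit of such convex combinations without the condition on supports. The $Y$ that violate this condition put a weight outside $\operatorname{supp}LU$ that is bounded away from zero, because $LC$ is finite and the other $Y$ are variables. Their total coefficient therefore tends to zero. The remaining $Y$ are finitely many, which proves the first statement.

Under the extra hypothesis, none of the remaining $Y$ lies in $LC$. So they are variables, and they must exhaust $\operatorname{supp}LU$. ∎

**Theorem 3.5.** *Let $C,C_1,\dots,C_p$ be finite subsets of $\mathcal C(V)$.*

1. *If $C$ approaches $G$, then $G\in\operatorname{hull}C$.*
2. *The set $X=\bigcap_i\operatorname{hull}C_i$ is the hull of $E=X\cap\bigcup_i\operatorname{ext}C_i$.*

*Proof.* **Part 1.** We may assume $G\notin C$. Suppose $G$ is a variable or satisfies (a). Then some admissible $L$ has $|\operatorname{supp}LG|\le2$. Means in two variables are determined by their weights, so $LG$ lies in the hull of the means $Y$ of Lemma 3.4. Applying $\rho$ gives $G\in\operatorname{hull}C$. In case (b), Lemma 3.4 gives $G\in\operatorname{hull}D_L(G)\subseteq\operatorname{hull}C$.

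**Part 2.** Clearly $\operatorname{hull}E\subseteq X$. We show by induction on the rank that each $G\in X$ lies in $\operatorname{hull}E$. Notice that
$$U\in X\setminus E\quad\Longrightarrow\quad U\in\operatorname{hull}(C_i\setminus\{U\})\ \text{ for all }i.\tag{3.3}$$
We may assume $G\notin E$. Then $G$ is not a variable, since a variable is not a mean of other elements.

For every admissible $L$ there is a finite set $F$ of means of lower rank such that $LG\in\operatorname{hull}LF$ and all members of $LF$ are supported in $\operatorname{supp}LG$. Indeed, apply (iv) or (v) to a representation of $G$ by means of lower rank, and discard the arguments of weight zero. In particular, $G\in\operatorname{hull}F$ and $F\subseteq\operatorname{hull}D_L(G)$.

In case (b), choose $L$ for the set $\bigcup_iC_i\setminus\{G\}$. By (3.3) and Lemma 3.4, $D_L(G)\subseteq X$. Hence $F\subseteq X$, and we conclude by induction.

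In case (a), let $\operatorname{supp}LG=\{x,y\}$. The set $LF$ lies on $[x,y]$ and does not contain $LG$. So $G$ lies in an open segment $(P,Q)$ with distinct $P,Q\in F$. It suffices to show that $(G,P]$ meets $\operatorname{hull}E$, since the same argument applies on the side of $Q$.

Let $U$ be the point nearest to $P$ in the finite set
$$\{G\}\cup\Big(X\cap(G,P)\cap\bigcup_iC_i\Big).$$
If $U\in E$ we are done. Otherwise, by (3.3) and (iv), Lemma 3.4 applies to $U$ and each $C_i\setminus\{U\}$. None of the resulting means $Y\in[x,y]$ equals $LU$, so one of them lies strictly on the same side of $LU$ as $LP$. There are two possibilities for it.

* It lies at or beyond $LP$. Then $P\in[U,\rho Y]\subseteq\operatorname{hull}C_i$.
* It lies before $LP$. Then it is not a variable, so $\rho Y\in C_i\cap(U,P)$.

Thus each $\operatorname{hull}C_i$ contains a point $P_i$ that either equals $P$ or lies in $C_i\cap(U,P)$. The $P_i$ nearest to $U$ belongs to all the hulls. By the choice of $U$, it must be $P$. So $P\in X$, and $P\in\operatorname{hull}E$ by induction. ∎

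## 4. Symmetries of compositions and limits

Permutations act on $\mathcal C_n$ by $(Q\sigma)(\underline A)=Q(A_{\sigma(1)},\dots,A_{\sigma(n)})$. We multiply them from left to right, so this is a right action. It maps hulls to hulls. The *isotropy group* of $Q$ is $\operatorname{Stab}Q=\{\sigma:Q\sigma=Q\}$.

**Theorem 4.1.** *Let $C\subset\mathcal C_n$ be finite, let $Q\in\operatorname{hull}C$, and let $\Gamma\le\operatorname{Stab}Q$. Then $Q\in\operatorname{hull}E$ for some $\Gamma$-invariant set $E\subseteq C\Gamma$ with $|E|\le|C|$. In particular:*

1. *some member of $C$ has a $\Gamma$-orbit of size at most $|C|$;*
2. *if $\Gamma$ has no proper subgroup of index at most $|C|$, then $Q$ lies in the hull of the $\Gamma$-fixed members of $C$.*

*Proof.* We use the uncrossing argument familiar from minimum cuts in graphs. Among the subsets of $C\Gamma$ whose hull contains $Q$, choose $E$ of least cardinality and, subject to this, with minimal hull. For $\gamma\in\Gamma$ put $E'=E\gamma$ and
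$$I=(E\cap\operatorname{hull}E')\cup(E'\cap\operatorname{hull}E),\qquad J=\operatorname{ext}(E\cup E').$$
Theorem 3.5(2), with $p=2$ and with $p=1$, shows that $Q\in\operatorname{hull}I$ and $Q\in\operatorname{hull}J$. By definition $I\cup J\subseteq E\cup E'$ and $I\cap J\subseteq E\cap E'$. So $|I|+|J|\le2|E|$, which forces $|I|=|E|$.

Since $I\subseteq\operatorname{hull}E\cap\operatorname{hull}E'$, minimality gives $\operatorname{hull}E=\operatorname{hull}I\subseteq\operatorname{hull}E'$. As $\gamma$ has finite order, the two hulls are equal. Then $I=E\cup E'$, and so $E=E'$.

Statement 1 follows because $E$ contains an orbit. In statement 2, $\Gamma$ fixes $E$ pointwise, and a fixed member of $C\Gamma$ lies in $C$. ∎

**The size of one iteration.** Let $\mathcal F_k$ be the class of finite compositions of means with at most $k$ arguments. These means may themselves be limits. Call a finite group *$k$-small* if each of its nontrivial subgroups has a proper subgroup of index at most $k$. Let $\nu(n,k)$ be the least index of a $k$-small subgroup of $\mathfrak S_n$.

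**Theorem 4.2.** *Let $2\le k<n$. The least $N$ for which some geometric mean of $n$ matrices has the form $S^\infty\circ(R_1,\dots,R_N)$, with all $S_i$ and $R_i$ in $\mathcal F_k$, is $\nu(n,k)$.*

*Proof.* **Lower bound.** The limit has weights $1/n$. So for large $s$ all entries of $\mathcal R_s=S^s(R_1,\dots,R_N)$ have full support, and they belong to $\mathcal F_k$. By Theorem 4.1(1), one of them, say $R$, has an isotropy group of index at most $N$.

Let $H\le\operatorname{Stab}R$ have no proper subgroup of index at most $k$. By Theorem 4.1(2) and induction on the depth of the composition, $R$ lies in the hull of the variables fixed by $H$. Since $R$ has full support, $H$ is trivial. So $\operatorname{Stab}R$ is $k$-small, and $N\ge\nu(n,k)$.

**Upper bound.** Let $H$ be $k$-small of index $N$. Choose a chain $1=H_0<\dots<H_q=H$ with successive indices at most $k$.

For any action of $H$ on a finite set of variables, $\mathcal F_k$ contains an $H$-invariant mean with equal weights. To see this, start from $((x_1\#_{1/2}x_2)\#_{1/3}x_3)\cdots$ and use the coset construction of [15]. That is, if $Q$ is $H_{i-1}$-invariant, apply the mean of [1] to the $Q\sigma$, where $\sigma$ ranges over a right transversal of $H_{i-1}$ in $H_i$.

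Let $R$ be such a mean of $x_1,\dots,x_n$. Let $T$ be one of $N$ variables indexed by the right cosets $\omega$ of $H$. Define
$$R_{H\sigma}=R\sigma,\qquad S_{H\sigma}(\underline X)=T\big((X_{\omega\sigma})_\omega\big).$$
The starting tuple satisfies $R_\omega\sigma=R_{\omega\sigma}$, and $S$ preserves this relation. So a common limit, if it exists, is permutation invariant.

For convergence we follow the arithmetic mean $a(\underline X)$, as in [9, 14]. By M2, $S_\omega(\underline X)\le a(\underline X)$. Equality forces $\underline X$ to be scalar, by the determinant formula and the strict concavity of $\log\det$. The iterates stay in a compact order interval, and their arithmetic means decrease to some $Z$. Any cluster point $\underline X$ has $a(S(\underline X))=a(\underline X)=Z$, so it equals $(Z,\dots,Z)$. ∎

**Example 4.3.** The $2$-small groups are the $2$-groups, so $\nu(n,2)$ is the odd part of $n!$. For $n=3,\dots,8$ it equals $3,3,15,45,315,315$. The value for $n=4$ is attained by Poloni's mean.

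For $n\ge6$, every subgroup of index at most $n$ in $\mathfrak S_n$ contains a copy of the simple group $\mathfrak A_{n-1}$ [6, §5.2]. Hence $\nu(n,n-2)>n$. An iteration on only $n$ matrices therefore does need means of $n-1$ matrices, as argued in [15], however its invariance might be proved.

The paper [15] ends by asking for a quasi-mean whose isotropy group is exactly $\mathfrak A_n$.

**Corollary 4.4.** *Every subgroup $H\le\mathfrak S_n$ is the isotropy group of a mean.*

*Proof.* Take $R\in\mathcal C_n$ with pairwise distinct weights, and let $Q$ be the mean of [1] applied to the $R\sigma$, $\sigma\in H$. Then $H\le\operatorname{Stab}Q$. Each $R\sigma$ has trivial isotropy group, so Theorem 4.1(1) gives $|\operatorname{Stab}Q|\le|H|$. ∎

The next result explains why our lower bounds say nothing about the Riemannian centroid $\Lambda$, the solution $X$ of $\sum_i\log(X^{-1}A_i)=0$.

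**Proposition 4.5.** *For $n\ge3$, $\Lambda$ is not constructible.*

*Proof.* The defining equation gives $\Lambda=\Lambda(\Lambda\#x_1,\dots,\Lambda\#x_n)$. Suppose $\Lambda$ were constructible. By (i) and (ii), every admissible lifting would satisfy
$$L\Lambda=\Lambda(L\Lambda\#Lx_1,\dots,L\Lambda\#Lx_n).$$
So $D_L(\Lambda)$ would contain $x_1,\dots,x_n$. This excludes both alternatives of Lemma 3.3. ∎

## 5. Computational cost

**A recursion through half of the matrices.** Let $M_1(A)=A$ and $M_2=\#$. For $n\ge3$, put $l=\lfloor n/2\rfloor$ and $k=\lceil n/2\rceil$. We keep one matrix $X_I$ for each $l$-element subset $I$ of $\{1,\dots,n\}$, starting from $X_I=M_l((A_i)_{i\in I})$. One step replaces $X_I$ with
$$S_I(\underline X)=M_l\Big(\big(M_k\big((X_{I-i+j})_{j\notin I}\big)\big)_{i\in I}\Big),\tag{5.1}$$
where $I-i+j$ is $I$ with $i$ replaced by $j$. Let $M_n(\underline A)$ be the common limit. For $n=3$ this is the iteration of [1].

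**Theorem 5.1.** *$M_n$ is a well-defined geometric mean, with branching number at most $4^{n-1}$. For $0<\varepsilon\le1/2$, it can be approximated within distance $\varepsilon\max_{i,j}d(A_i,A_j)$ by $4^n\,(n\log(1/\varepsilon))^{O(\log n)}$ evaluations of $\#$.*

*Proof.* Assume that $M_l$ and $M_k$ are permutation-invariant means. We prove convergence by a path-coupling argument in the style of [5]. Call two sets adjacent if they differ by one exchange, and let $\delta(\underline X)$ be the largest distance between entries with adjacent indices.

Let $I'=I-a+b$ and let $\tau$ be the transposition $(a\,b)$. By the invariance of $M_l$ and $M_k$, we obtain $S_{I'}(\underline X)$ from (5.1) on replacing each index $I-i+j$ with its image under $\tau$. The index is unchanged if exactly one of $i=a$ and $j=b$ holds, which happens for $n-2$ of the $kl$ pairs $(i,j)$. Otherwise it moves to an adjacent one. By (2.1),
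$$\delta(S(\underline X))\le\Big(1-\frac{n-2}{kl}\Big)\delta(\underline X)\le e^{-1/n}\,\delta(\underline X).$$
The diameter of $\underline X$ is at most $n\,\delta(\underline X)$. By (2.1), all later entries lie within that distance of each present entry. So the iteration converges to a scalar tuple.

Permuting the $A_i$ permutes the starting values, and this commutes with (5.1). Hence $M_n$ is permutation invariant. By induction,
$$\beta(M_n)\le\binom nl4^{k-1}\le2^{n-1}4^{k-1}\le4^{n-1}.$$

There are $h=\lceil\log_2n\rceil-1$ levels of nested iterations. Stop each iteration after $p$ steps. Each entry then needs $1+p(l+1)\le np$ calls to smaller means, so $\#$ is evaluated at most $4^{n-1}(np)^h$ times.

All computed matrices are means of the data, so their mutual distances are at most the diameter of the data. Let $e_n$ be the worst error relative to this diameter. By (2.1),
$$e_n\le ne^{-p/n}+(2p+1)\max(e_k,e_l),\qquad e_1=e_2=0 .$$
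Hence $e_n\le n(2p+2)^he^{-p/n}$, and $p=O\big(n(\log^2n+\log(1/\varepsilon))\big)$ suffices. ∎

**The base 4 is optimal.** We first show that a subgroup of small index in $\mathfrak A_k$ contains a large alternating group. Logarithms are natural.

**Lemma 5.2.** *There is $k_0\ge5$ with the following property. Put $f(k)=4^{k-k_0}e^{-32\log^2k}$. If $k\ge k_0$ and $H\le\mathfrak A_k$, then $H$ contains a group $\mathfrak A(\Delta)$ with*
$$f(k)\le[\mathfrak A_k:H]\,f(|\Delta|).$$

*Proof.* Let $j\ge2$ be the largest size of a set $\Delta$ with $\mathfrak A(\Delta)\le H$. Since $32\log(4/3)>9$, it suffices to prove, for large $k$,
$$[\mathfrak A_k:H]\ge\begin{cases}4^{k-j}&\text{if }j>3k/4,\\ 4^{k-j}k^{-9}&\text{otherwise.}\end{cases}$$

Call *blocks* the maximal sets $\Delta$ with $|\Delta|\ge3$ and $\mathfrak A(\Delta)\le H$. The alternating groups on two intersecting sets of size at least $3$ generate the one on their union. So the blocks are disjoint, and $H$ permutes them.

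If $j>k/2$, then $H$ preserves the largest block, and its index is at least $\binom ki$ with $i=k-j$. This is at least $(k/i)^i\ge4^i$ when $0<i<k/4$, and always at least $\binom{2i}i\ge4^i/k$. The case $i=0$ is trivial.

Now let $j\le k/2$, and let $z$ points lie outside the blocks. The subgroup $H_0$ fixing all blocks pointwise contains no $3$-cycle. We bound its order by Bochert's argument [6, §3.3]. Let $B$ be a smallest subset of the $z$ points whose pointwise stabilizer in $H_0$ is trivial. Suppose $|B|>z/2$. Then some $g\ne1$ in $H_0$ is supported in $B$; let it move $a$. Some $g'\ne1$ in $H_0$ fixes $B\setminus\{a\}$ pointwise, and it must move $a$. The two supports meet only in $a$, so the commutator of $g$ and $g'$ is a $3$-cycle, a contradiction. Hence $|B|\le z/2$ and $|H_0|\le k^{z/2}$.

The elements of $H$ have at most $k\,a!$ different restrictions to a block of size $a$. Moreover,
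$$k\,a!\le\psi(a)^a,\qquad\text{where }\psi(a)=(ek^2)^{1/a}\,a/e .$$
The function $\psi$ first decreases and then increases. Put $y=\max(j,k/4)$. For large $k$ we have $\sqrt k\le\psi(3)\le\psi(y)$, and therefore
$$|H|\le\psi(y)^k\le(ek^2)^4(y/e)^k .$$
Since $|\mathfrak A_k|\ge\frac12(k/e)^k$, the index is at least $(k/y)^kk^{-9}$ for large $k$.

It remains to check that $(k/y)^k\ge4^{k-j}$. This is clear if $y=k/4$. If $y=j$, use that the convex function $-\log\alpha-(1-\alpha)\log4$ vanishes at $1/2$ and at $1$, and so is nonnegative at $\alpha=j/k\le1/2$. ∎

**Theorem 5.3.** *Every construction, by rules 1–3, of a geometric mean of $n$ matrices has branching number at least $f(n)=4^nn^{-O(\log n)}$.*

*Proof.* For $K\le\mathfrak S_n$, call a mean $\Phi$ *$K$-transparent* if it has the following property: whenever $R_1,\dots,R_r\in\mathcal C_n$ and $\Phi(R_1,\dots,R_r)$ is fixed by $K$, this element lies in the hull of the $K$-fixed $R_j$. Compositions of $K$-transparent means are $K$-transparent.

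We claim that a construction with branching number $\beta$ gives an $\mathfrak A(\Delta)$-transparent mean for every $\Delta\subseteq\{1,\dots,n\}$ with $f(|\Delta|)>\beta$. Such a set has $|\Delta|>k_0$, so $K=\mathfrak A(\Delta)$ is simple and nonabelian. We use induction on the construction. For rule 1 the claim follows from Theorem 4.1(2), and for rule 2 from the closure under composition.

For rule 3, let $\beta=N\beta'$ with $\beta'=\max_i\beta(S_i)$. Let $Q$ be the $K$-fixed limit of a run $(\mathcal R_s)$ of $S$. By Theorem 4.1(1), each $\mathcal R_s$ has an entry $U_s$ whose stabilizer in $K$ has index at most $N$. By Lemma 5.2, $U_s$ is fixed by a group $\mathfrak A(\Delta_s)\le K$ with
$$f(|\Delta_s|)\ge f(|\Delta|)/N>\beta'\ge1 .$$
One such group $K'$, necessarily nontrivial, occurs for infinitely many $s$.

Let $C$ be the set of $K'$-fixed entries of $\mathcal R_0$. By induction the $S_i$ are $K'$-transparent, and hence so are the components of $S^s$. Thus $U_s\in\operatorname{hull}C$ for infinitely many $s$, and Theorem 3.5(1) gives $Q\in\operatorname{hull}C$. Since $K$ fixes $Q$,
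$$Q\in X=\bigcap_{\gamma\in K}\operatorname{hull}(C\gamma).$$
Every element of $X$ is fixed by all the conjugates of $K'$ in $K$, and these generate $K$. By Theorem 3.5(2), $Q$ lies in the hull of the $K$-fixed members of $CK$. These belong to $C$, which proves the claim.

Now let $G$ be a geometric mean with $\beta<f(n)$. Then $G(x_1,\dots,x_n)$ lies in the hull of the variables fixed by $\mathfrak A_n$. There are none, a contradiction. ∎

## 6. Conclusions

**Research lines.** Among constructions from the $\#_t$ by compositions and limit processes, the least branching number of a geometric mean of $n$ matrices lies between $4^nn^{-O(\log n)}$ and $4^{n-1}$. So the factorial can be removed by carrying more matrices, while an exponential factor cannot be avoided. We leave two questions open.

* Theorem 5.3 bounds the branching number. This also bounds the number of two-variable means evaluated when all entries of each iteration are updated separately by the same nontrivial formula, as in [1, 4] and in (5.1). We have not proved a bound on the operation count of schemes that share inner limits among entries.
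* Our lower bounds use invariance for all matrix sizes, through Lemma 3.1. We do not know whether they hold for a fixed size $m\ge2$.

## References

[1] T. Ando, C.-K. Li and R. Mathias. Geometric means. *Linear Algebra Appl.*, 385:305–334, 2004.

[2] D. A. Bini and B. Iannazzo. A note on computing matrix geometric means. *Adv. Comput. Math.*, 35:175–192, 2011.

[3] D. A. Bini and B. Iannazzo. Computing the Karcher mean of symmetric positive definite matrices. *Linear Algebra Appl.*, 438:1700–1710, 2013.

[4] D. A. Bini, B. Meini and F. Poloni. An effective matrix geometric mean satisfying the Ando–Li–Mathias properties. *Math. Comp.*, 79:437–452, 2010.

[5] R. Bubley and M. Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. *Proc. 38th IEEE FOCS*, 223–231, 1997.

[6] J. D. Dixon and B. Mortimer. *Permutation Groups*. Springer, 1996.

[7] F. Hansen. Regular operator mappings and multivariate geometric means. arXiv:1403.3781, 2014.

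[8] J. Holbrook. No dice: a deterministic approach to the Cartan centroid. *J. Ramanujan Math. Soc.*, 27:509–521, 2012.

[9] D. Hoshina and S. Wada. The ALM-framework in the theory of multivariate operator means. arXiv:2506.13098, 2025.

[10] J. Lawson and Y. Lim. A general framework for extending means to higher orders. arXiv:math/0612293, 2006.

[11] J. Lawson and Y. Lim. Monotonic properties of the least squares mean. *Math. Ann.*, 351:267–279, 2011.

[12] N. Nakamura. Geometric means of positive operators. *Kyungpook Math. J.*, 49:167–181, 2009.

[13] M. Pálfia. A multivariable extension of two-variable matrix means. *SIAM J. Matrix Anal. Appl.*, 32:385–393, 2011.

[14] M. Pálfia. Weighted matrix means and symmetrization procedures. arXiv:1105.3398, 2011.

[15] F. Poloni. Constructing matrix geometric means. arXiv:0906.3132, 2009.

[16] M. Sagae and K. Tanabe. Upper and lower bounds for the arithmetic-geometric-harmonic means of positive definite matrices. *Linear Multilinear Algebra*, 37:279–282, 1994.
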